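# Sampling Log-Concave Generalized Linear Posteriors in Õ(√d) Data Passes via Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced stochastic gradient MCMC scales well with the number of observations. However, its guarantees depend polynomially on a condition number, which can be huge for nearly separable data and is infinite for nonsmooth losses and constraints. We remove this dependence for every density proportional to $\exp(-\sum_{i=1}^N\phi_i(a_i^\top x))$ on $\mathbb R^d$, where the data matrix $A$ is arbitrary and the $\phi_i$ are arbitrary convex losses given by oracles. Without a warm start or a rounding transformation, we sample to total variation error $\varepsilon$ in expected time $\widetilde O(\sqrt d\,\mathrm{nnz}(A)+\mathrm{poly}(d/\varepsilon))$. All scale parameters enter polylogarithmically. For tall sparse data, the leading term equals that of the fastest known high-accuracy algorithms for linear programming, a problem that reduces to this one. The proof combines a multiscale regularization, which acts as a barrier for any convex loss, with a gradient estimator that revisits an observation only when its control variate may have become inaccurate.

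## 1 Introduction

Many posteriors in machine learning have a potential that is a sum of convex functions of linear predictors. Examples include logistic, probit and quantile regression, support vector machines, the Bayesian lasso, and linearly constrained versions of these models. When the number of observations $N$ is much larger than the dimension $d$, the cost of sampling is dominated by reading the data. Stochastic gradient methods (Welling & Teh, 2011) and their variance-reduced versions (Dubey et al., 2016; Baker et al., 2019; Lee et al., 2021) lower this cost, but their guarantees require smoothness and good conditioning. General log-concave samplers need neither (Lovász & Vempala, 2006; Kook & Vempala, 2025). However, each of their queries reads all the data, and their query bounds are at least linear in $d$.

Optimization is better understood. Interior point methods solve a linear program, however badly conditioned, with work equal to $\widetilde O(\sqrt d)$ passes over the data plus a term independent of $N$ (Lee & Sidford, 2015). Bounds for sampling remain far from this even for the uniform distribution on a polytope (Kook, 2026). This leaves open *whether an arbitrary log-concave generalized linear posterior can be sampled with as few passes as interior point methods need for optimization*. Here a pass means $O(\mathrm{nnz}(A))$ work with random access to the rows.

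In this paper we answer the question affirmatively. There are two obstacles. First, estimating a preconditioner from a sample covariance takes about $d$ samples, and a loss given by an oracle comes with no barrier whose Hessian could be used instead. We *spread the curvature* of each loss over all dyadic scales, after which a preconditioner can be computed from logarithmically many samples. Second, a mini-batch will usually miss the rare observation whose loss is steep at the current point. We track such observations individually, and use the bounded speed of underdamped dynamics to avoid checking the others.

The result concerns tall data. The additive polynomial in our bound has a large degree, which we have not tried to reduce.

## 2 Preliminaries

We want to sample from
$$
\pi_F\propto e^{-F},\qquad F(x)=\sum_{i=1}^N\phi_i(a_i^\top x).\tag{1}
$$
Product priors are included as extra rows. Let $A$ have rows $a_i$, let $s_i$ be the number of nonzero entries of $a_i$, and let $S=\sum_is_i=\mathrm{nnz}(A)$. After rescaling the losses, $\|a_i\|=1$.

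**Assumption 1.** For a known $R\ge2$, each $\phi_i:\mathbb R\to\mathbb R$ is convex and $R$-Lipschitz, and $F(x)\ge F(0)+\|x\|/R-R$ for all $x$.

Only $\log R$ enters the running time, so constraints and Gaussian priors are covered as well (Section 5). For $\varepsilon\in(0,1/2)$, put $L=\log(NR/\varepsilon)$. The notation $\widetilde O$ hides powers of $L$. We count operations on real numbers. Drawing a uniform or Gaussian variable has unit cost, as does evaluating an elementary function, $\phi_i$, or its right derivative $\phi_i'$.

For a potential $U$ and a matrix $H\succ0$, the underdamped Langevin diffusion is
$$
dx_t=v_t\,dt,\qquad dv_t=-H^{-1}\nabla U(x_t)\,dt-v_t\,dt+\sqrt2\,H^{-1/2}dW_t.\tag{2}
$$
It preserves $\pi_U\otimes\mathcal N(0,H^{-1})$, where $\pi_U\propto e^{-U}$. A *round* draws a fresh $v\sim\mathcal N(0,H^{-1})$ and runs (2) for a random duration, which is $0$ with probability $1/2$ and standard exponential otherwise.

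Throughout, we use the parameters
$$
\varepsilon_0=\frac{\varepsilon}{dL^4},\quad p=\Big\lceil\frac d{\varepsilon_0}\Big\rceil,\quad \zeta=p^{-4},\quad \eta=p^{-18},\quad \theta=\frac{p^{21}}N,\quad n=p^{48}.\tag{3}
$$
The last four are a smoothing width, a step size, a threshold and a batch size. For densities $\nu,\pi$, we write $\nu\prec\pi$ if $\int(\nu-1.1\pi)_+\le\varepsilon_0$.

## 3 Variance Reduction in Annealed Underdamped Langevin Dynamics

We first append $d$ rows that confine $x$ softly to a large cube $[-\rho,\rho]^d$. Appendix A specifies these rows, an initial inverse temperature $\beta_0$, and an even integer $J=\Theta(L)$. From now on, $N$, $S$ and $F$ refer to the padded instance.

**Spreading the curvature.** Let $\phi$ be convex and Lipschitz, let $\mu=\phi''$ be its curvature measure, and let $w>0$. The $J$ lengths $2^j$ with $-J/2<j\le J/2$ are called *admissible*. A *cell* is a dyadic interval $I=(k2^j,(k+1)2^j]$ of admissible length.

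For a cell with $\mu(I)>0$, let $\xi_I$ have law $\mu|_I/\mu(I)$ and mean $c_I$. Let $\xi_I^*$ be uniform on $I^*=[c_I-3|I|,c_I+3|I|]$. Summing over these cells, define
$$
\mathcal S_w\phi=\phi+\sum_I\lambda_IB_I,\qquad
\lambda_I=\min\Big\{\frac{\mu(I)}{2J},\frac w{|I|}\Big\},\qquad
B_I(u)=\mathbb E(u-\xi_I^*)_+-\mathbb E(u-\xi_I)_+.\tag{4}
$$
Thus a capped part of the curvature of each cell is redistributed evenly around its center of mass.

**Annealing.** The intermediate potentials are
$$
U_{\beta,\gamma}(x)=\sum_i\psi_i(a_i^\top x),\qquad \psi_i=\mathcal S_{w_i}(\beta\phi_i),\qquad w_i=\gamma s_i/S.
$$
We use two kinds of moves:

- A *tempering move* multiplies both $\beta$ and $\gamma$ by $1+t$, where $0<t\le1/(60L\sqrt d)$.
- A *spreading move* multiplies only $\gamma$ by $1+t$, where $|t|\le1/(600L\sqrt{1+J\gamma})$.

Start from $(\beta_0,\gamma_0)$ with $\gamma_0=1/(2100J)$, and raise $\gamma$ to $d$. Then alternate tempering moves with spreading moves that restore $\gamma=d$, until $\beta=1$. Finally, lower $\gamma$ to $\gamma_0$. Moves are taken as large as these rules allow. We denote the resulting potentials by $U_1,\dots,U_K$, their Gibbs measures by $\pi_1,\dots,\pi_K$, and their spreading parameters by $\gamma_1,\dots,\gamma_K$. Let $\pi_0$ be uniform on the cube.

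**Calibration.** Fix a stage with potential $U=U_{\beta,\gamma}$ and measure $\pi=\pi_U$. Suppose we have $m=\lceil CL\rceil$ independent samples from some $\nu\prec\pi$, where $C$ is a large universal constant.

Let $z_i$ be the empirical median of $a_i^\top x$, and let $\hat\sigma_i$ be the distance between its empirical $0.2$ and $0.8$ quantiles. Let $\ell_i$ be the power of two in $[L^2\hat\sigma_i,2L^2\hat\sigma_i)$, and put
$$
b_i=a_i/\ell_i,\qquad y_i(x)=(a_i^\top x-z_i)/\ell_i.
$$
Row $i$ is *curved* if some cell $I$ of length $\ell_i$ that meets $[z_i-\ell_i,z_i+\ell_i]$ has $\beta\phi_i''(I)\ge2Jw_i/\ell_i$. Otherwise it is *flat*.

We compute approximate John ellipsoid weights $q_i\ge0$ for the vectors $b_i$, with $\sum_iq_i\le1$ (Lemma C1). The preconditioner $H$ is a spectral approximation of
$$
\bar H=\sum_{i\text{ curved}}w_ib_ib_i^\top+\sum_iq_ib_ib_i^\top.\tag{5}
$$
With $\alpha_i=\|b_i\|_{H^{-1}}$, we also compute speed bounds $V_i\in[L\alpha_i,2L\alpha_i]$.

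**Variance-reduced gradients.** Let $Z$ have density proportional to $2^{-|j|}$ on $(j-\frac12,j+\frac12]$ for integers $|j|\le J$, and zero elsewhere. Define
$$
f_i(y)=\mathbb E\,\psi_i\big(z_i+\ell_i(y+\zeta Z)\big),\qquad \widetilde U(x)=\sum_if_i(y_i(x)),\qquad \widetilde\pi=\pi_{\widetilde U}.
$$
Each $f_i'$ is bounded and Lipschitz, and is a combination of $O(J)$ difference quotients of $\psi_i$. We use $f_i'(0)$ as the control variate for row $i$, and bound its error by
$$
\omega_i(y)=f_i'(\max\{y,\zeta\})-f_i'(\min\{y,-\zeta\})+1/N.\tag{6}
$$
Algorithm 1 evaluates the rows with large $\omega_i$ exactly and subsamples the rest. Algorithm 2 applies it along the annealing path.

> **Algorithm 1: One stage.**
>
> **Input:** a point $x$ and a calibration.
>
> Draw the durations of $\lceil CL\rceil$ rounds, and let $T$ be their sum. Mark every row *passive*. Schedule a check of each curved row at time $0$. Flat rows are never checked.
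>
> **For** $t=0,\eta,2\eta,\dots$ with $t<T$:
>
> 1. **Checks.** For each row $i$ that is due, compute $y=y_i(x)$. If $\omega_i(y)>\theta$, mark the row *active* and set $r=\zeta$. Otherwise mark it passive, and let $r\le1$ be the largest of $\zeta,2\zeta,4\zeta,\dots$ for which $\omega_i(y\pm r)\le8\theta$. Schedule its next check $\lfloor r/(\eta V_i)\rfloor$ steps later.
> 2. **Gradient estimator.** Draw a multiset $\mathcal B$ of $n$ independent uniform indices. With $e_i=f_i'(y_i(x))-f_i'(0)$, set
> $$G=\sum_if_i'(0)b_i+\sum_{i\text{ active}}e_ib_i+\frac Nn\sum_{i\in\mathcal B,\ i\text{ passive}}e_ib_i.$$
> The first sum is computed only once.
> 3. **Update.** Simulate (2) exactly until $\min\{t+\eta,T\}$, with $\nabla U$ replaced by the constant $G$. Draw a fresh velocity whenever a round begins.
>
> **Output:** $x$.

> **Algorithm 2: The sampler.**
>
> Draw two ensembles $X,Y$, each of $m$ independent points from $\pi_0$.
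>
> **For** $k=1,\dots,K$:
>
> 1. Calibrate stage $k$ from $X$, and apply Algorithm 1 to each point of $Y$.
> 2. Calibrate stage $k$ from the new $Y$, and apply Algorithm 1 to each point of $X$.
>
> Accept each $x\in X$ with probability $\exp(U_K(x)-F(x)-0.01)$.
>
> **Output:** the first accepted point. Output $0$ if there is none, if some step is undefined, or if the time limit in Appendix E is reached.

**Related work.** For smooth, strongly convex finite sums with condition number $\kappa$, Lee et al. (2021) use $\widetilde O(N+\kappa\max\{d,\sqrt{Nd}\})$ component queries, and Chen et al. (2026a) improve on this. Recent full-gradient methods have a very mild dependence on $d$ (Chen et al., 2026b; OpenAI, 2026), but also require good conditioning. For logistic regression, Lee et al. (2018) obtain polylogarithmically many passes under conditioning and incoherence assumptions. Chak & Zanella (2025) replace the global condition number by assumptions on how the data are generated.

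Without such assumptions, Kook & Vempala (2025) round and sample a log-concave density with $\widetilde O(d^{3.5})$ evaluations; see Liu et al. (2026) for newer bounds on rounding. For polytopes, the cost of a first sample is $\widetilde O(Nd^{4.5})$ in Mangoubi & Vishnoi (2019), about $Nd^{3.7}$ by the rounding method discussed in Kook (2026), and $\widetilde O(N^2d^{1.38})$ in Gu et al. (2026). Our leading term is at most $\widetilde O(Nd^{1.5})$, for all convex losses.

Several ingredients come from earlier work. Scheduling the next check of a constraint from its slack is due to Mangoubi & Vishnoi (2019), who applied it to the ball walk. Our active set resembles that of Maclaurin & Adams (2014). Annealing in $\sqrt d$ stages follows Lovász & Vempala (2006), and Kook & Vempala (2024) combine annealing with explicit barriers. Tuning some particles from the others is familiar from ensemble samplers (Goodman & Weare, 2010). Our mixing proof uses a standard hypocoercivity test function (Dolbeault et al., 2015; Cao et al., 2023), and we control the stochastic gradient error by a change of measure, as in Raginsky et al. (2017).

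## 4 Theoretical Properties

Spreading changes a loss very little. It forces the loss, at every location and scale, to be either uniformly curved or almost linear.

**Lemma 1 (Curvature spreading).** *Let $\psi=\mathcal S_w\phi$ and $\kappa_\psi(u)=\sum_I\lambda_I\mathbf 1_{I^*}(u)/(6|I|)$.*

*(a) $\psi$ is convex, has the same Lipschitz constant as $\phi$, and satisfies $|\psi-\phi|\le21Jw$. It can be evaluated in $O(J)$ operations.*

*(b) $\psi''\ge\kappa_\psi$, and $\big(\sum_I\lambda_I|B_I'|\big)^2\le42Jw\,\kappa_\psi$.*

*(c) Let $\ell$ be admissible and $z\in\mathbb R$. If a cell $I$ of length $\ell$ meeting $[z-\ell,z+\ell]$ has $\mu(I)\ge2Jw/\ell$, then $\psi''\ge w/(6\ell^2)$ on $[z-\ell,z+\ell]$. Otherwise $\psi''([z-\ell/2,z+\ell/2])\le100Jw/\ell$.*

Part (b) is the analogue of the gradient bound for a self-concordant barrier. It allows spreading moves of relative size about $1/\sqrt\gamma$.

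**Lemma 2 (Annealing path).** *We have $\pi_{k-1}\prec\pi_k$ for every $k$. Moreover, $K=O(L^{5/2}\sqrt d)$ and $\sum_k(1+\sqrt{d/\gamma_k})=\widetilde O(\sqrt d)$.*

Both lemmas are proved in Appendix B. Lemma C1 shows that with probability $1-O(\varepsilon_0)$ all estimates in the calibration are accurate, in which case we call it *valid*. Lemma 1(c) then gives enough curvature for the exact diffusion to mix quickly.

**Theorem 1 (Exponential convergence).** *For a valid calibration, $\widetilde\pi\le\pi/(1-\varepsilon_0)$. Each round of (2) with potential $\widetilde U$ contracts the $\chi^2$ divergence of the position from $\widetilde\pi$ by a universal factor smaller than one.*

The proof is in Appendix C. Next, the total error of the control variates is small, regardless of $N$ and of the steepness of the losses.

**Lemma 3 (Error of the control variates).** *For a valid calibration:*

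*(a) $|f_i'(y)-f_i'(0)|\le\omega_i(y)$ and $f_i''\le2\omega_i/\zeta$. If $|y-y'|\le\zeta$, then $\omega_i(y')\le8\omega_i(y)$.*

*(b) $\sum_i\mathbb E_{\widetilde\pi}\,\omega_i(y_i(x))=O(dL^2)$.*

Hence only a tiny fraction of the rows is active at a typical time. The remaining cost is that of checking the curved rows, and their presence in (5) limits how fast they move.

**Theorem 2 (Diffusion approximation and cost).** *Fix a valid calibration, and start Algorithm 1 from a law $\nu\prec\pi$. The run can be coupled with a sample from $\pi$ so that the output equals this sample on an event $\mathcal G$ of probability $1-O(\varepsilon_0)$, and*
$$
\mathbb E[\mathrm{time}\cdot\mathbf 1_{\mathcal G}]=\widetilde O\big(S(1+\sqrt{d/\gamma})+\mathrm{poly}(d/\varepsilon)\big).
$$

Lemma 3 and Theorem 2 are proved in Appendix D. As $\gamma$ decreases, the stages become more expensive and less numerous at the same rate. Summing over them in Appendix E gives the main result.

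**Theorem 3.** *Under Assumption 1, Algorithm 2 returns a point whose law is within total variation distance $\varepsilon$ of (1), in expected time*
$$
\widetilde O\big(\sqrt d\,\mathrm{nnz}(A)+\mathrm{poly}(d/\varepsilon)\big).
$$

## 5 Applications

**Bayesian regression and classification.** Take logistic, hinge, quantile or Huber losses and a Laplace prior with potential $\|x\|_1/\tau$. Since the losses are nonnegative, Assumption 1 holds with $R$ polynomial in $N$, $\tau^{\pm1}$ and the magnitude of the data. No separation, balance or incoherence condition is needed. For a Gaussian prior, continue each quadratic linearly beyond a polynomially large radius. By (A1) below, this changes the posterior by at most $\varepsilon$.

**Polytopes.** Let $P=\{x:a_i^\top x\le h_i\ \forall i\}$ contain the centered ball of radius $r_0$ and lie in that of radius $r_1$. Take $\phi_i(u)=\Lambda(u-h_i)_+$ with $\Lambda=2d/(r_0\varepsilon)$. Then $F(x)\ge\Lambda r_0(\|x\|_P-1)_+$, where $\|\cdot\|_P$ is the gauge of $P$. The mass outside $P$ is therefore at most $d/(\Lambda r_0-d)\le\varepsilon$. Theorem 3 thus samples uniformly from $P$, with polylogarithmic dependence on $r_1/r_0$.

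**Optimization.** If $x^*$ minimizes $F$, convexity and integration by parts give
$$
\mathbb E_{\pi_{\Lambda F}}F-F(x^*)\le\mathbb E_{\pi_{\Lambda F}}\langle\nabla F(x),x-x^*\rangle=d/\Lambda.
$$
Taking $\Lambda=10d/\delta$ and $\varepsilon=0.1$ finds a $\delta$-minimizer with probability at least $0.8$. The time is $\widetilde O(\sqrt d\,\mathrm{nnz}(A)+\mathrm{poly}(d))$, with polylogarithmic dependence on $1/\delta$. This includes linear programming through exact penalties. So a polynomial improvement of our leading term for sparse rows would also improve the best bound that we know for tall sparse linear programs.

## 6 Conclusion

Every log-concave generalized linear posterior can be sampled from a cold start with $\widetilde O(\sqrt d)$ passes over the data, plus a cost polynomial in $d/\varepsilon$. Spreading the curvature supplies a preconditioner for arbitrary convex losses, and monitored control variates make each unit of diffusion time cheap. It remains open whether the additive term can be made of low degree in $d$ and polylogarithmic in $1/\varepsilon$. For dense rows, linear programs can be solved in time $\widetilde O(Nd+\mathrm{poly}(d))$ (van den Brand et al., 2020), and we do not know whether sampling can match this.

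## A Preliminaries

**Notation.** By enlarging $R$, we assume that $L$ exceeds a sufficiently large universal constant. Assumption 1 forces $\operatorname{rank}A=d\le N$, so $\varepsilon_0\ge e^{-2L}$. The Poincaré constant $C_P(\pi)$ is the least constant such that $\mathrm{Var}_\pi(h)\le C_P\,\mathbb E_\pi\|\nabla h\|^2$ for all $h$. We use the following known results.

- **(F1)** Linear images of log-concave laws are log-concave. A real log-concave variable $u$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(|u-\mathbb Eu|>t\sigma)\le e^{1-t}$ (Lovász & Vempala, 2007). The density bound implies $\mathbb E|u-\mathbb Eu|\ge\sigma/4$.
- **(F2)** If $U$ is convex on $\mathbb R^d$, then $\mathrm{Var}_{\pi_U}(U)\le d$ (Fradelizi et al., 2016).
- **(F3)** If $U$ is $C^2$ with $\nabla^2U\succ0$, then $\mathrm{Var}_{\pi_U}(h)\le\mathbb E\,\nabla h^\top(\nabla^2U)^{-1}\nabla h$ (Brascamp & Lieb, 1976). Consequently, a $c$-strongly log-concave law on a convex set has $C_P\le1/c$.
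- **(F4)** Two log-concave densities within total variation distance $1/2$ have Poincaré constants within a universal factor of each other (Milman, 2009, Section 5).
- **(F5)** Given $b_1,\dots,b_N$ with $S$ nonzero entries in total and $W=\sum_ic_ib_ib_i^\top\succ0$ with $c_i\ge0$, one can compute $H$ with $W/2\preceq H\preceq W$, together with upper estimates of all $b_i^\top H^{-1}b_i$ within a factor $2$. This takes time $\widetilde O(S+\mathrm{poly}(d))$ and fails with probability at most $e^{-10L}$. It uses a sparse subspace embedding and a Johnson–Lindenstrauss projection (Clarkson & Woodruff, 2013; Nelson & Nguyen, 2013).

**A tail bound.** Suppose $U$ is $R'$-Lipschitz and $U(x)\ge U(0)+\|x\|/R'-R'$. Comparing the normalizing constant with $\int e^{-R'\|x\|}dx$ and the tail with $\int e^{-\|x\|/(2R')}dx$ gives
$$
\pi_U(\|x\|>t)\le(2R'^2)^d\,e^{R'-t/(2R')}.\tag{A1}
$$
Also, $\mathrm{Cov}(e^\top x,e^\top\nabla U)=1$ for a unit vector $e$, by integration by parts. So $e^\top x$ has standard deviation at least $1/R'$.

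**Padding.** By (A1), there is $\rho=\mathrm{poly}(NR/\varepsilon)$, with $\rho\ge1$, such that the original target gives mass at most $\varepsilon/10$ to the complement of $[-\rho,\rho]^d$. Using the original value of $N$, set
$$
\beta_0=\frac1{100NR\rho\sqrt d},\qquad M=NR+\frac{100d}{\beta_0\rho}.
$$
Append the terms $M(|x_j|-\rho)_+$ for $j=1,\dots,d$. This changes the target by at most $\varepsilon/10$ and at most doubles $N$ and $S$. The original potential is $NR$-Lipschitz, so projecting $x$ onto the cube shows that the padded potential satisfies
$$
\beta_0(F(x)-F(0))\ge-0.01+\frac{100d}\rho\sum_j(|x_j|-\rho)_+.\tag{A2}
$$
On the cube, the left side is at most $0.01$.

**Choice of $J$.** Along the path, $\beta_0\le\beta\le1$ and $\gamma\le2d$. By Lemma 1(a), every $U_k$ satisfies the hypotheses of (A1) with $R'=J\cdot\mathrm{poly}(NR/\varepsilon)$. Hence the standard deviation $\sigma_i$ of $a_i^\top x$ under any $\pi_k$, and its reciprocal, are at most $\mathrm{poly}(JNR/\varepsilon)$. We can therefore fix an even $J=\Theta(L)$ such that $2^{J/2}\ge NM$ and every power of two in $[\sigma_i,16L^2\sigma_i]$ is admissible.

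## B Curvature Spreading and Annealing

**Proof of Lemma 1.** The variables $\xi_I$ and $\xi_I^*$ lie in $I^*$ and have the same mean, so $B_I$ vanishes outside $I^*$. Also $|B_I'|\le1$, and hence $|B_I|\le3|I|$. A given point lies in $I^*$ for at most $7$ cells of each length. Since $\lambda_I|I|\le w$, we get $|\psi-\phi|\le21Jw$.

Differentiating (4) twice gives
$$
\psi''=\mu-\sum_I\frac{\lambda_I}{\mu(I)}\,\mu|_I+\kappa_\psi.\tag{B1}
$$
Each point lies in $J$ cells, so $\mu/2+\kappa_\psi\le\psi''\le\mu+\kappa_\psi$. In particular, $\psi$ is convex. Convex functions with a bounded difference have the same slopes at $\pm\infty$, and so the same Lipschitz constant.

For $I=(l,l']$ and $u\in I$, we have
$$
\mu(I)=\phi'(l')-\phi'(l),\qquad \mu(I)\,\mathbb E(u-\xi_I)_+=\phi(u)-\phi(l)-\phi'(l)(u-l).
$$
These identities determine $c_I$ and $B_I$ in $O(1)$ operations, which proves (a).

For (b), Cauchy–Schwarz gives
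$$
\Big(\sum_I\lambda_I|B_I'(u)|\Big)^2\le7J\sum_{I:\,u\in I^*}\lambda_I^2\le7Jw\sum_{I:\,u\in I^*}\frac{\lambda_I}{|I|}=42Jw\,\kappa_\psi(u).
$$

For (c), let $E=[z-\ell,z+\ell]$ and $E'=[z-\ell/2,z+\ell/2]$. At most three cells of length $\ell$ meet $E$, and each of them has $I^*\supseteq E$. If one has $\mu(I)\ge2Jw/\ell$, then $\lambda_I=w/\ell$ and $\kappa_\psi\ge w/(6\ell^2)$ on $E$.

Otherwise $\mu(E)\le6Jw/\ell$, and $\psi''(E')\le\mu(E)+\sum_{I:\,I^*\cap E'\ne\emptyset}\lambda_I$. The cells in this sum with $|I|\le\ell/8$ lie inside $E$, so they contribute at most $\mu(E)/2$. There are at most $11$ cells of each length $|I|\ge\ell/4$, and together they contribute at most $88w/\ell$. The total is at most $(9J+88)w/\ell$. ∎

**Proof of Lemma 2.** By Lemma 1(a), $|U_1-\beta_0F|\le21J\gamma_0=0.01$. Together with (A2), this gives
$$
\int e^{-U_1+\beta_0F(0)}\le e^{0.02}(2\rho)^d\Big(1+\frac1{100d}\Big)^d.
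$$
Hence $\pi_1\ge e^{-0.05}\pi_0$, and $\pi_0\prec\pi_1$.

Now consider a move from $U$ to $U+D$. We claim that
$$
\mathrm{Var}_{\pi_{U+rD}}(D)\le(30L)^{-2}\qquad\text{for }|r|\le30L.\tag{B2}
$$
For both kinds of move, $|rt|\le1/2$. For a tempering move, $D=tU$, because (4) is homogeneous in $(\phi,w)$. Then (F2) bounds the variance by $4t^2d$, as required.

For a spreading move, each coefficient $\lambda_I$ changes by at most $|t|\lambda_I$. Write $D=\sum_iD_i(a_i^\top x)$. The function $\psi_i+rD_i$ has the form (4) with coefficients in $[\lambda_I/2,3\lambda_I/2]$. By (B1), its second derivative is at least $\kappa_{\psi_i}/2$. Lemma 1(b) then gives
$$
(D_i')^2\le84Jt^2w_i\,(\psi_i+rD_i)''.
$$
By Jensen's inequality, this remains true after mollifying $\psi_i$ and $D_i$. For the mollified functions, Cauchy–Schwarz gives $\nabla D\,\nabla D^\top\preceq84Jt^2\gamma\,\nabla^2(U+rD)$. Add $\delta\|x\|^2$ to the potential and apply (F3). Then let $\delta$ and the mollification width tend to zero, using that $D$ is bounded. The variance is at most $84Jt^2\gamma$, which proves (B2).

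Let $\Gamma(r)=\log\mathbb E_{\pi_U}e^{-r(D-\mathbb ED)}$. Its second derivative is the variance in (B2), so $\Gamma(r)\le r^2/(2(30L)^2)$ for $|r|\le30L$. Since $\pi_U/\pi_{U+D}=\exp(D-\mathbb ED+\Gamma(1))$,
$$
\pi_U\big(\pi_U>1.1\pi_{U+D}\big)\le\pi_U(D-\mathbb ED>0.09)\le e^{1/2-2.7L}\le\varepsilon_0.
$$
Thus $\pi_U\prec\pi_{U+D}$.

The middle phase has $O(L^{5/2}\sqrt d)$ moves, all with $\gamma\ge d$. In the other two phases, each doubling or halving of $\gamma$ takes $\widetilde O(\sqrt\gamma)$ moves and contributes $\widetilde O(\sqrt d)$ to the sum. There are $O(L)$ doublings and halvings. ∎

## C Exponential Convergence

**Lemma C1 (Calibration).** *Calibration takes time $\widetilde O(S+\mathrm{poly}(d))$. With probability $1-O(\varepsilon_0)$ it is valid, meaning that for all $i$:*

*(i) $\pi(y_i\le0)\in[0.38,0.62]$, and the standard deviation $\bar\sigma_i$ of $y_i$ under $\pi$ lies in $[1/(16L^2),3/L^2]$.*

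*(ii) $\sum_jq_j\le1$, $\bar H/2\preceq H\preceq\bar H$, $\alpha_i^2=O(dL)$, and $L\alpha_i\le V_i\le2L\alpha_i$.*

**Proof.** The relation $\nu\prec\pi$ implies $\mathrm{TV}(\nu,\pi)\le0.11$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\varepsilon_0$ the empirical distribution function of every $a_i^\top x$ is uniformly within $0.12$ of its distribution function under $\pi$. The three empirical quantiles then have true levels in $[0.08,0.32]$, $[0.38,0.62]$ and $[0.68,0.92]$. The density bound in (F1) and Chebyshev's inequality give $\sigma_i/3\le\hat\sigma_i\le8\sigma_i$, which proves (i).

For the weights, we use the iteration of Cohen et al. (2019). Start with $q_i^{(0)}=1/N$. Given $W_k=\sum_iq_i^{(k)}b_ib_i^\top$, use (F5) to find $t_i^{(k)}$ between $b_i^\top W_k^{-1}b_i$ and four times that value. Set $q_i^{(k+1)}=q_i^{(k)}t_i^{(k)}/(4d)$. The new weights sum to at most one, because $\sum_iq_i^{(k)}b_i^\top W_k^{-1}b_i=d$.

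With $k_0=\lceil\log_2N\rceil$, it follows that $\prod_{k<k_0}\big(t_i^{(k)}/(4d)\big)\le N$. So each $i$ has $t_i^{(k)}\le8d$ for some $k<k_0$. The average $q=k_0^{-1}\sum_{k<k_0}q^{(k)}$ therefore gives $b_i^\top\bar H^{-1}b_i\le8dk_0$. One more application of (F5) yields $H$ and the $V_i$. ∎

For a valid calibration, Chebyshev's inequality gives $|\mathbb E_\pi y_i|\le2\bar\sigma_i$. By (F1) and (3),
$$
\pi\big(\max_i|y_i|>1/8\big)\le e^{-\Omega(L^2)},\qquad \alpha_i\le V_i\le p.\tag{C1}
$$

**Proof of Theorem 1.**

*Step 1: Smoothing.* Let $\hat\psi_i(y)=\psi_i(z_i+\ell_iy)$, $\bar x=\mathbb E_\pi x$ and $\bar y_i=y_i(\bar x)$. We first show that every centered variable $Y$ with $|Y|\le\bar\sigma_i/8$ satisfies
$$
\mathbb E\hat\psi_i(\bar y_i+Y)\le\mathbb E_\pi\hat\psi_i(y_i).\tag{C2}
$$
After subtracting a tangent line, we may assume that $\hat\psi_i\ge0=\hat\psi_i(\bar y_i)$. Let $c=\frac12\mathbb E_\pi|y_i-\bar y_i|\ge\bar\sigma_i/8$. Apply Jensen's inequality separately to the positive and negative parts of $y_i-\bar y_i$. This bounds the right side of (C2) below by $\hat\psi_i(\bar y_i+c)+\hat\psi_i(\bar y_i-c)$, which is at least the left side.

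Now let $\delta=1/p$. The variable $Y=\zeta Z/\delta$ has $|Y|\le(J+1)p^{-3}\le\bar\sigma_i/8$. Convexity and (C2) give
$$
\widetilde U((1-\delta)x+\delta\bar x)\le(1-\delta)U(x)+\delta\,\mathbb E_\pi U.
$$
By a change of variables and Jensen's inequality,
$$
\int e^{-\widetilde U}\ge(1-\delta)^d\,\mathbb E_\pi e^{\delta(U-\mathbb E_\pi U)}\int e^{-U}\ge(1-\varepsilon_0)\int e^{-U}.
$$
Since $\widetilde U\ge U$, we obtain $\widetilde\pi\le\pi/(1-\varepsilon_0)$. In particular, $\mathrm{TV}(\widetilde\pi,\pi)\le\varepsilon_0$.

*Step 2: Poincaré inequality.* Change coordinates so that $H$ is the identity. On the convex set $\{\max_i|y_i|\le1\}$, define $\pi'\propto\pi\exp(-\frac12\sum_iq_iy_i^2)$. By Lemma 1(c), its potential has Hessian at least $\bar H/6\succeq H/6$, so $C_P(\pi')\le6$. The exponential factor lies in $[e^{-1/2},1]$, so (C1) gives $\mathrm{TV}(\pi',\pi)\le0.41$. By (F4), $C_P:=C_P(\widetilde\pi)=O(1)$.

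*Step 3: One round.* We work in $L^2(\widetilde\pi\otimes\mathcal N(0,\mathrm{Id}))$. Let $P_t$ and $\mathcal L$ be the semigroup and generator of (2). The operator $Q=\int_0^\infty e^{-t}P_t\,dt$ is a contraction, so
$$
\|f-Q^*f\|^2\le2\langle f,f-Qf\rangle.\tag{C3}
$$
Let $\mathcal A=\Delta-\nabla\widetilde U\cdot\nabla$. For $h\in C_c^\infty(\mathbb R^d)$, put $g=v^\top\nabla h(x)$. Itô's formula gives $Q(g-\mathcal Lg)=g$, and hence $\mathcal Lg=(\mathrm{Id}-Q)(\mathcal Lg-g)$. Direct computation gives
$$
\mathcal Lg-g=\mathcal Ah+(v^\top\nabla^2h\,v-\Delta h)-2v^\top\nabla h.
$$
The three terms are orthogonal, and the last two have conditional mean zero given $x$. Since $\nabla\widetilde U$ is Lipschitz, integration by parts gives
$$
\|\mathcal Ah\|^2=\mathbb E\|\nabla^2h\|_F^2+\mathbb E\,\nabla h^\top\nabla^2\widetilde U\,\nabla h\ge\mathbb E\|\nabla^2h\|_F^2.
$$
The Poincaré inequality and the identity $\mathbb E\|\nabla h\|^2=-\langle h-\mathbb Eh,\mathcal Ah\rangle$ give $\mathbb E\|\nabla h\|^2\le C_P\|\mathcal Ah\|^2$. Therefore $\|\mathcal Lg-g\|^2\le(3+4C_P)\|\mathcal Ah\|^2$.

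For a centered function $f$ of $x$ alone, (C3) now yields
$$
\langle f,\mathcal Ah\rangle=\langle f,\mathcal Lg\rangle=\langle f-Q^*f,\mathcal Lg-g\rangle\le\sqrt{(6+8C_P)\langle f,f-Qf\rangle}\;\|\mathcal Ah\|.
$$

The functions $\mathcal Ah$ are dense among the centered functions in $L^2(\widetilde\pi)$. Indeed, suppose $u$ is orthogonal to all of them. Then $\varphi=ue^{-\widetilde U}$ solves $\Delta\varphi=-\nabla\cdot(\varphi\nabla\widetilde U)\in H^{-1}_{\rm loc}$, so $u\in H^1_{\rm loc}$. Testing against $\chi^2u$, for a smooth cutoff $\chi$, gives $\mathbb E\chi^2\|\nabla u\|^2\le4\mathbb Eu^2\|\nabla\chi\|^2$. Letting the cutoff widen shows that $u$ is constant.

Letting $\mathcal Ah\to f$, we get $\langle f,f-Qf\rangle\ge\|f\|^2/(6+8C_P)$. One round acts on $f$ as $\mathbb E_v[(f+Qf)/2]$, and
$$
\Big\|\frac{f+Qf}2\Big\|^2\le\frac{\|f\|^2+\langle f,Qf\rangle}2\le\Big(1-\frac1{12+16C_P}\Big)\|f\|^2.
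$$
The adjoint, which acts on relative densities, has the same norm on centered functions. ∎

## D Discretization Error and Cost

**Proof of Lemma 3.** The first inequality in (a) holds because $f_i'$ is nondecreasing. The density $k$ of $Z$ satisfies $k(s)\le2k(s')+2^{-J}$ whenever $|s-s'|\le1$. Also, $\hat\psi_i''(\mathbb R)\le2M\ell_i\le2^{J+1}/N$ by the choice of $J$. Hence
$$
f_i''(y)\le2f_i''(y')+\frac2{N\zeta}\qquad\text{for }|y-y'|\le\zeta.
$$
The interval $[\min\{y,-\zeta\},\max\{y,\zeta\}]$ contains an interval of length $\zeta$ with endpoint $y$. Integrating over $y'$ in the latter gives $\zeta f_i''(y)\le2\omega_i(y)$. Since $|\omega_i'|\le f_i''$, the function $\log\omega_i$ is $(2/\zeta)$-Lipschitz. As $e^2<8$, this proves (a).

For (b), let $y,y'$ be independent copies of $y_i(x)$ under $\widetilde\pi$. Their density is at most $2/\bar\sigma_i$, and each half-line starting at $0$ has probability at least $0.37$. So each of the events $y'\ge\bar\sigma_i/10$ and $y'\le-\bar\sigma_i/10$ has probability at least $1/6$. Restricting to the event on the opposite side of $0$ from $y$ gives
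$$
\mathrm{Cov}(f_i'(y),y)=\tfrac12\mathbb E\big[|f_i'(y)-f_i'(y')|\,|y-y'|\big]\ge\frac{\bar\sigma_i}{120}\,\mathbb E|f_i'(y)-f_i'(0)|.
$$
Since $\zeta\le\bar\sigma_i/10$, the same two events give $f_i'(\zeta)-f_i'(-\zeta)\le6\,\mathbb E|f_i'(y)-f_i'(0)|$. Therefore $\mathbb E\omega_i\le1/N+O(L^2)\,\mathrm{Cov}(f_i'(y_i),y_i)$. Finally, integration by parts gives
$$
\sum_i\mathrm{Cov}(f_i'(y_i),y_i)=\mathbb E_{\widetilde\pi}\langle\nabla\widetilde U(x),x-\mathbb E_{\widetilde\pi}x\rangle=d.\qquad∎
$$

**Proof of Theorem 2.** Let $\nu'\propto\min\{\nu,1.1\widetilde\pi\}$. Then $\mathrm{TV}(\nu,\nu')=O(\varepsilon_0)$ and $\nu'\le2\widetilde\pi$, so we may assume that the run starts from $\nu'$.

The *exact process* starts from $\nu'$ and follows (2) with potential $\widetilde U$ through the same rounds. By Theorem 1, its final position is within $O(\varepsilon_0)$ of $\pi$ in total variation. We also carry out the checks and compute the estimators $G$ along this process, without using them in its drift.

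Except with probability $\varepsilon_0$, we have $T\le p$. Condition on durations with this property. The path law of the exact process is then at most twice the stationary path law.

*Step 1: A stopping time.* Let $\tau$ be the first time at which one of the following conditions fails:
$$
|b_i^\top v_t|\le V_i\ \ \forall i,\qquad |y_i(x_t)|\le\tfrac14\ \ \forall i,\qquad \sum_i\omega_i(y_i(x_t))\le8p^9.\tag{D1}
$$
We show that the exact process has $\mathbb P(\tau\le T)=O(\varepsilon_0)$.

Within a round, $b_i^\top v_t/\alpha_i$ is a standard Ornstein–Uhlenbeck process with an additional force bounded by $e^{O(L)}$. At a fixed time, its absolute value exceeds $L/2$ with probability at most $4e^{-L^2/8}$. Take a time grid of mesh $e^{-CL}$ that includes the starts of the rounds. Between grid points, the force contributes at most $1$. So does the Brownian term, except with probability $e^{-\Omega(L^2)}$. A union bound over rows and grid points proves the first condition, with failure probability $e^{-\Omega(L^2)}$.

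Given the first condition, each $y_i$ moves by at most $\zeta$ in time $p^{-5}$. Consider a grid of this mesh, which has at most $2p^6$ points. At all of them $\max_i|y_i|\le1/8$, except with probability $e^{-\Omega(L^2)}$, by (C1). Lemma 3(b) gives $\sum_i\mathbb E_{\widetilde\pi}\omega_i\le p$. So by Markov's inequality, $\sum_i\omega_i\le p^9$ at all grid points, except with probability $O(p^{-2})$. The other two conditions follow, using Lemma 3(a).

*Step 2: The marks are correct before $\tau$.* Between two checks of a curved row, $y_i$ moves by at most the radius $r$ chosen at the first check. The sublevel sets of $\omega_i$ are intervals, and Lemma 3(a) shows that $r=\zeta$ always qualifies at a passive check. Thus
$$
\omega_i\le8\theta\ \text{ for passive rows},\qquad \omega_i\ge\theta/8\ \text{ for active rows}.\tag{D2}
$$
The first bound also holds for flat rows. Indeed, $|y_i|\le1/4$ and $\zeta|Z|\le1/4$, so Lemma 1(c) gives $\omega_i\le100Jw_i+1/N$. This is at most $\theta$, because $w_i\le2d^2/N$.

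*Step 3: Change of measure.* Consider a step that begins at a time $t_0<\tau$. Conditionally on the past, $G$ is unbiased for $\nabla\widetilde U(x_{t_0})$. By (D2),
$$
\mathbb E\|G-\nabla\widetilde U(x_{t_0})\|_{H^{-1}}^2\le\frac{N^2}n(8\theta)^2p^2=64p^{-4}.
$$
For $t<\tau$ in the same step, Lemma 3(a) and (D1) give
$$
\|\nabla\widetilde U(x_t)-\nabla\widetilde U(x_{t_0})\|_{H^{-1}}\le\int_{t_0}^t\sum_i\alpha_iV_i\,\frac{2\omega_i}\zeta\,ds\le16p^{15}\eta=16p^{-3}.
$$
Both forces are bounded. By Girsanov's theorem, the relative entropy of the exact process with respect to the algorithm, both stopped at $\tau\wedge T$ and including their mini-batches, equals
$$
\frac14\,\mathbb E\int_0^{\tau\wedge T}\|\nabla\widetilde U(x_t)-G_t\|_{H^{-1}}^2\,dt=O(p^{-3}).
$$
Here $G_t$ is the estimator in use at time $t$. By Pinsker's inequality and Step 1, we can couple the two processes so that, with probability $1-O(\varepsilon_0)$, they coincide and $\tau>T$. Couple the final position of the exact process with a sample from $\pi$ as well. Let $\mathcal G$ be the event that $T\le p$, $\tau>T$ and all the couplings succeed. It remains to bound the expected work along the exact process before $\tau\wedge T$.

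*Step 4: Mini-batches and active rows.* Initialization costs $\widetilde O(S+\mathrm{poly}(d))$. There are $O(p^{19})$ steps, so the mini-batches and updates cost $\mathrm{poly}(p)$ in total. By (D2) and Lemma 3(b), the expected number of active rows at a step is at most $16p/\theta=16Np^{-20}$. Each costs $\widetilde O(d)$, including its checks. Their total expected cost is $\widetilde O(N)$.

*Step 5: Passive checks.* We keep the scheduled checks in a priority queue, so a check of row $i$ costs $\widetilde O(s_i)$. Let $\partial_i$ be the set of endpoints of the interval $\{\omega_i\le8\theta\}$, and define
$$
\varrho_i(y)=\zeta+\min\{1,\operatorname{dist}(y,\partial_i)\}.
$$
At a passive check, the maximality of $r$ gives $\varrho_i\le3r$. Until the next check, $\varrho_i\le4r$, and this period lasts at least $r/(2V_i)$. Each completed period therefore contributes at least $1/8$ to $\int V_i\,dt/\varrho_i$. So the number of passive checks is at most
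$$
1+8V_i\int_0^T\frac{dt}{\varrho_i(y_i(x_t))}.
$$
The density of $y_i(x_t)$ is $O(L^2)$ and $|\partial_i|\le2$. Hence $\mathbb E[1/\varrho_i]=O(L^2\log(1/\zeta))=\widetilde O(1)$. Since $\mathbb ET=O(L)$, row $i$ has $\widetilde O(1+\alpha_i)$ passive checks in expectation.

Finally, by (5) and Cauchy–Schwarz,
$$
\sum_{i\text{ curved}}s_i\alpha_i\le\Big(\sum_i\frac{s_i^2}{w_i}\Big)^{1/2}\Big(\sum_{i\text{ curved}}w_i\alpha_i^2\Big)^{1/2}\le\frac S{\sqrt\gamma}\sqrt{\operatorname{tr}(\bar HH^{-1})}\le S\sqrt{\frac{2d}\gamma}.\qquad∎
$$

## E Proof of Theorem 3

We couple Algorithm 2, first without a time limit, to an ideal run in which the $2m$ points are independent with law $\pi_k$ after stage $k$. This holds for $k=0$.

Suppose it holds for $k-1$. Condition on $X$ and on the calibration computed from it. The points of $Y$ remain independent with law $\pi_{k-1}$, and $\pi_{k-1}\prec\pi_k$ by Lemma 2. If the calibration is valid, Theorem 2 couples the outputs with independent samples from $\pi_k$. If it is not, declare failure and draw such samples afresh. In both cases, the new ideal $Y$ has law $\pi_k^{\otimes m}$ and is independent of $X$. The same argument with the roles of $X$ and $Y$ exchanged completes the stage.

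Let $\mathcal E$ be the event that all calibrations are valid and all couplings succeed. By Lemma 2, Lemma C1 and Theorem 2,
$$
\mathbb P(\mathcal E^c)=O(Km\varepsilon_0)=O(\varepsilon/\sqrt L)\le\varepsilon/10.
$$
The same results give $\mathbb E[\mathrm{time}\cdot\mathbf 1_{\mathcal E}]\le\mathcal T$ for an explicit
$$
\mathcal T=\sum_{k=1}^K\widetilde O\big(S(1+\sqrt{d/\gamma_k})+\mathrm{poly}(d/\varepsilon)\big)=\widetilde O\big(\sqrt d\,S+\mathrm{poly}(d/\varepsilon)\big).
$$
Set the time limit to $10\mathcal T/\varepsilon$. The expected running time is then at most $2\mathcal T$. The probability that $\mathcal E$ holds and the limit is reached is at most $\varepsilon/10$.

At the last stage, $|U_K-F|\le0.01$ by Lemma 1(a). The acceptance probabilities therefore lie in $[e^{-0.02},1]$, and an accepted ideal point has density proportional to $e^{-F}$. All $m$ points are rejected with probability at most $\varepsilon/10$. Adding the padding error of $\varepsilon/10$, the total variation error is less than $\varepsilon$. ∎
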